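# Event Triggering Gains Exactly One Integrator for Saturated Single-Input Plants with Simple Oscillatory Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent rendezvous controller switches a saturated linear gain on and off according to the sign of a quadratic form, and comes with a local guarantee. We ask whether skipping impulses can make a fixed gain work globally on a plant where no permanently applied gain does. We answer this for discrete-time, single-input, stabilizable plants whose eigenvalues lie in the closed unit disc and whose unit-circle eigenvalues other than 1 are simple. Let $m$ be the multiplicity of the eigenvalue 1. Some gain and trigger give global asymptotic stability if and only if $m\le3$. They can also give global ultimate boundedness under small disturbances if and only if $m\le2$. With a quadratic-cone trigger whose ties are resolved arbitrarily, or with no trigger, the limits are $m\le2$ and $m\le1$. The results are applied to in-plane Hill–Clohessy–Wiltshire (HCW) motion with along-track thrust only.

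## Nomenclature

| Symbol | Meaning |
|---|---|
| $m$ | length of the integrator chain |
| $K,\ \sigma$ | feedback gain, firing variable |
| $w$ | disturbance |
| $n,\ T$ | mean motion, sampling period |

## 1 Introduction

Relative orbital motion combines a secular drift with undamped oscillations, and it must be corrected by bounded impulses. For this task, Del Carro, Portilla, Seuret and Vazquez [1] proposed the law $u=\operatorname{sat}(\sigma(x)Kx)$, where $\sigma(x)\in\{0,1\}$ depends on the sign of $x^\top Mx$. They certify a bounded region of attraction. They also argue that the trigger, being nonlinear, overcomes limitations of linear control. It is natural to ask which limitations it overcomes, since all a trigger can do is withhold an impulse.

The limits of saturated linear feedback have been studied mainly in continuous time. Fuller [2] and Sussmann and Yang [3] proved that it cannot globally stabilize a chain of three or more integrators. Shi and Saberi [4] proved that for two integrators it is not input-to-state stable, even for arbitrarily small disturbances; restricted disturbance classes are treated in [5]. Positive results cover double integrators with oscillators [6], the complex double integrator [7], and neutrally stable discrete-time plants [8].

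Nested or summed saturations stabilize longer chains [9, 10]. Event-triggered versions of global bounded laws [11] and intermittent schemes [12] start from a controller that already stabilizes, and choose events so as to preserve that property. We know of no work that determines when the trigger itself can create global stability.

In this work, that question is settled for single-input plants made of one integrator chain, simple oscillatory modes and stable modes. The longest admissible chains are as follows.

| | Global asymptotic stability | Also globally ultimately bounded under small disturbances |
|---|---|---|
| No trigger, or cone trigger with arbitrary ties | 2 | 1 |
| Arbitrary trigger | **3** | **2** |

The untriggered values are discrete-time counterparts of the classical results. The contribution is the second row and the limit on cones. In particular, a trigger crosses both the Fuller and the Shi–Saberi barriers, and the new barriers hold for every firing sequence.

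Section 2 states the problem and Section 3 introduces the switching models. Section 4 proves the main theorem, Section 5 applies it to rendezvous, and Section 6 concludes.

**Notations:** A superscript $+$ denotes the next sample, and $\Delta V=V^+-V$. We set $\operatorname{sign}(0)=0$ and $\operatorname{sat}(y)=\operatorname{sign}(y)\min(1,|y|)$. Time intervals contain integers only.

## 2 Problem statement

### 2.1 Plant with saturated impulsive actuation

With the saturation level normalized to one, consider
$$x^+=Ax+Bu+w,\qquad u=\operatorname{sat}(\sigma Kx),\qquad x\in\mathbb R^{n_x},\ u\in\mathbb R. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable. The eigenvalues of $A$ lie in the closed unit disc, and those on the unit circle other than 1 are simple. The algebraic multiplicity of the eigenvalue 1 is denoted by $m\ge0$.

### 2.2 Formulation of the global control problem

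A *trigger* is any map $\sigma:\mathbb R^{n_x}\to\{0,1\}$. A *cone trigger* has $\sigma=1$ if $x^\top Mx<0$ and $\sigma=0$ if $x^\top Mx>0$, for a symmetric $M$. As in [1, Remark 1], both values are allowed when $x^\top Mx=0$, so a property of a cone trigger must hold for every resolution of ties. The choice $M=-I$ gives untriggered feedback.

We study global versions of the two conclusions of [1, Theorem 1].

- **(P1)** For $w=0$, the origin is Lyapunov stable and attracts every solution.
- **(P2)** Property (P1) holds, and there are $\lambda>0$ and a compact set in which every solution with $\sup_k|w_k|\le\lambda$ eventually remains.

## 3 State-dependent switching models

Controllable single-input pairs with the same characteristic polynomial are similar. We use this to choose two sets of coordinates.

### 3.1 Coordinates for the obstructions

For $m\ge2$, the undisturbed plant can be written as
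$$\xi_i^+=\xi_i+\xi_{i+1}\ \ (i<m),\qquad \xi_m^+=\xi_m+u,\qquad z^+=A_0z+b_0u. \tag{2}$$
Since $A_0$ is power bounded, we give $z$ a norm in which $\|A_0\|\le1$. Let $e$ be the unit vector of the $\xi_1$-axis, and define
$$\rho=|\xi_3|+\dots+|\xi_m|+|z|,\qquad \mathcal G=\{|\xi_1|\ge\Gamma(1+|\xi_2|+\rho)\},$$
where $\Gamma$ is a large constant. Rescaling the norm makes $|b_0|$ as small as desired, at the price of enlarging $\Gamma$.

### 3.2 Coordinates for the designs

In the designs, the modes inside the unit disc are omitted from the gain and the trigger. They form a stable system driven by $u$ and $w$, so they inherit (P1) and (P2).

Let $F$ be an orthogonal matrix whose eigenvalues are the unit-circle eigenvalues of $A$ other than 1. Choose $b$ with $|b|\le1$ and $(F,b)$ controllable. If there are no such eigenvalues, all terms and conditions involving $F$ are dropped. For $0<\kappa\le1/2$, consider the system with input $\mu$
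$$p^+=p+\nu+\mu,\qquad v^+=v+\kappa\mu,\qquad \zeta^+=F\zeta+b\mu,\qquad \nu:=v+\kappa^3b^\top F\zeta. \tag{3}$$

Every left eigenvector of (3) has zero $p$-component, so the eigenvector test shows that (3) is controllable. Since $F$ is orthogonal and has no eigenvalue 1, the substate $q=(v,\zeta)$ is observable from $\nu$. The whole state is then observable from $p+\nu$. Moreover,
$$S:=\frac{v^2}{2\kappa}+\frac{\kappa^3|\zeta|^2}{2}\qquad\text{satisfies}\qquad \Delta S\le\mu\nu+\tfrac12\mu^2. \tag{4}$$

In both designs we write $Kx=-y$ and $s=\operatorname{sign}(y)$.

**For $m=2$**, the plant is (3) with $\mu=u$. We take
$$y=p+\nu,\qquad \sigma=0\iff s\nu<-1. \tag{5}$$

**For $m=3$**, we add a state $a$ and take
$$a^+=a+u,\qquad \mu=a^+,\qquad y=p+\nu+a. \tag{6}$$
This realization is controllable because (3) is controllable and has an invertible state matrix. Put $g=(I-F)^{-1}b$ and $\chi=\zeta-ga$, so that $\chi^+=F(\chi-gu)$. Let $\mathcal C$ be the basin of attraction of the origin for $\sigma\equiv1$. The trigger fires exactly when $x\in\mathcal C$, or $a=v=0$, or
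$$|y|\ge1,\qquad v\ne0,\qquad sa>-1,\qquad s\,g^\top\chi\le-\delta|\chi|, \tag{7}$$
where $\delta$ is given by Lemma 3.

In both cases $p^+=y+u$. Hence every firing satisfies
$$u\,p^+=-|p^+|,\qquad\text{and so}\qquad u(p^+-p)\le|p|-|p^+|. \tag{8}$$

## 4 Event-triggered control design and its limits

### 4.1 Preliminary lemmas

The first two lemmas give the obstructions and the last two support the design for $m=3$. We begin with a discrete inequality of Landau–Kolmogorov type.

**Lemma 1.** *Let $m\ge3$. There is $C_0=C_0(m)$ and, for each $\ell\ge m$, a constant $E_\ell$ with the following property. Every solution of (2) on $[0,\tau]$ with $\tau\ge\ell$ and $|u|\le2$ satisfies*
$$|\xi_i(t)|\le C_0\ell^{2-i}\max_{[0,\tau]}|\xi_2|+E_\ell\qquad(3\le i\le m,\ 0\le t\le\tau).$$

*Proof.* Place $t$ in a subinterval of length $\ell$. There the solution differs from an unforced one by at most a constant depending on $\ell$. For the unforced solution, $\xi_2$ is a polynomial of degree at most $m-2$, and $\xi_i$ is its difference of order $i-2$. Interpolate it at $m-1$ nodes spaced $\lfloor\ell/m\rfloor$ apart. The differences of order $j$ of the Lagrange basis polynomials are $O(\ell^{-j})$ on the subinterval, which gives the bound. ∎

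**Lemma 2.** *Let $m\ge3$, let $Y$ be a linear form with $Y(e)=1$, and fix $\Gamma>0$ and $\beta\in(0,1]$. In each case below, there is an initial state from which every solution of (2) with $|u|\le2$ that obeys the stated conditions at all times is unbounded.*

- *(a) $u=|u|\operatorname{sign}(Y)$.*
- *(b) $m\ge4$ and $u=-|u|\operatorname{sign}(Y)$.*
- *(c) $m=3$, $u=-|u|\operatorname{sign}(Y)$, and $|u|\ge\beta$ whenever the state is in $\mathcal G$.*

*Proof.* Put $\gamma=1+\beta/8$ and scale the norm so that $\gamma^{-1}+2|b_0|\le1$. Call a state a *launch of speed $h$* if
$$\xi_2=h,\qquad 0\le\xi_i\le3C_0\ell^{2-i}h\ \ (i\ge3),\qquad |z|\le3C_0h/\ell,\qquad 0<Y\le2h.$$
Launches exist for every $h>0$. We take $\ell$ large first, and then $h\ge h_0(\ell)$. Constants in $O(\cdot)$ do not depend on $\ell$, $h$ or the input. From (2),
$$Y=\xi_1+O(|\xi_2|+\rho),\qquad Y^+-Y=\xi_2^++O(1+\rho). \tag{9}$$

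Start from a launch, and let $\tau\le\infty$ be the first time at which $Y<0$. On $[0,\tau)$ we have $u\ge0$ in case (a), and $u\le0$ in cases (b) and (c).

*Step 1: Size of the variables.* For $t\le\ell$, variation of constants gives $\xi_2(t)\ge h/2$ and $1+\rho(t)=O(h/\ell)$. By (9), $Y$ increases on this interval, so $\tau>\ell$.

Suppose $\tau<\infty$, and set $H=\max_{[0,\tau]}|\xi_2|$ and $h'=-\xi_2(\tau)$. Since $u$ does not change sign,
$$|z(t)|\le|z(0)|+|b_0|\,|\xi_m(t)-\xi_m(0)|\qquad(t\le\tau). \tag{10}$$
Lemma 1 then gives $1+\rho=O(H/\ell)$ on $[0,\tau]$. As $Y(\tau)<0\le Y(\tau-1)$, (9) yields
$$0<-Y(\tau)\le h'+O(H/\ell),\qquad \xi_1(0)=O(H),\qquad\xi_1(\tau)=O(H). \tag{11}$$

In case (a), $\xi_2$ is nondecreasing, so $h'=-H$, which contradicts (11). Hence $\tau=\infty$ and $\xi_1\to\infty$. From now on we consider (b) and (c).

*Step 2: An inequality valid for every firing pattern.* For $t\le\tau$,
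$$\xi_1(t)=\sum_{i=1}^m\xi_i(0)\binom t{i-1}-\sum_{j<t}|u_j|\binom{t-j-1}{m-1},$$
$$\xi_2(t)=\sum_{i=2}^m\xi_i(0)\binom t{i-2}-\sum_{j<t}|u_j|\binom{t-j-1}{m-2}.$$
Using $(k+1)\binom r{k+1}=(r-k)\binom rk$, and $\xi_i(0)\ge0$ for $i\ge3$, we obtain
$$(m-1)\big(\xi_1(t)-\xi_1(0)\big)-(t-m+2)\,\xi_2(t)\ \ge\ (m-2)(t+1)h+\Sigma_t, \tag{12}$$
where
$$\Sigma_t=\sum_{j<t}|u_j|\,(j+1)\binom{t-j-1}{m-2}\ge0.$$

If $\tau=\infty$ and the solution were bounded, (12) would give $\limsup\xi_2\le-h$, and so $\xi_1\to-\infty$. The solution is therefore unbounded when $\tau=\infty$. Assume from now on that $\tau<\infty$.

*Step 3: Shape of an excursion.* If $\xi_i(t)<0$ for some $i\ge3$ and $t\le\tau$, then $\xi_i,\dots,\xi_m$ are negative and nonincreasing on $[t,\tau]$. For $i=m$ this follows from $u\le0$. For $i<m$ it follows by downward induction, because $\xi_i(0)\ge0$ forces $\xi_{i+1}$ to have been negative earlier.

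Let $t_*$ be the first time in $[0,\tau]$ with $\xi_3<0$, or $\tau$ if there is none. Put $H_+=\xi_2(t_*)$. Then $\xi_2$ is nondecreasing up to $t_*$, and decreasing and concave afterwards. Thus $H=\max(H_+,h')$.

By (11), the total drop $H_++h'$ is at least $H/2$. Each step contributes $O(H/\ell)$, so $\tau-t_*$ is at least a fixed positive multiple of $\ell$. In particular $\xi_3(\tau),\dots,\xi_m(\tau)<0$. Concavity gives
$$O(H)=\xi_1(\tau)-\xi_1(0)\ge\tfrac12(\tau-t_*)(H_+-h').$$
Hence $H\le h'+O(H/\ell)$, and therefore
$$H\le2h',\qquad 0<-Y(\tau)\le2h'. \tag{13}$$

*Step 4: Growth of the speed.* Evaluating (12) at $\tau$ and dividing by $\tau>\ell$ gives
$$h'\ge(m-2)h+\Sigma_\tau/\tau-O(h'/\ell). \tag{14}$$
In case (b), this proves $h'\ge\gamma h$.

In case (c), the same inequality is immediate if $h'>2h$. Otherwise (13) gives $h/2\le h'\le2h$ and $H\le4h$. For $j\le\sqrt\ell$ we then have $\xi_2(j)\ge h/4$ and $\xi_2(\tau-j)\le-h/4$. So $\xi_1(j)$ and $\xi_1(\tau-j)$ are at least $jh/4-O(h)$.

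Since $\xi_2$ changes sign only once, this lower bound holds throughout $[j,\tau-j]$. Also $1+|\xi_2|+\rho=O(h)$. Thus, for some $j=O(1)$, the state lies in $\mathcal G$ on $[j,\tau-j]$, and
$$\Sigma_\tau\ge\beta\big(\tau^3/6-O(\tau)\big)\ge\beta\tau^3/7.$$
Finally, $\xi_3(t)\ge-2t$ implies $h\le h+h'\le\tau^2$. Now (14) gives $h'\ge(1+\beta/7-O(1/\ell))h\ge\gamma h$.

*Step 5: Iteration.* Lemma 1 and (13) give $|\xi_i(\tau)|\le3C_0\ell^{2-i}h'$ for $i\ge3$. By (10),
$$|z(\tau)|\le\frac{3C_0}{\ell}\big(h+|b_0|(h+h')\big)\le\frac{3C_0h'}{\ell}.$$
So $-x(\tau)$ is a launch of speed $h'\ge\gamma h$. The hypotheses are invariant under $(x,u)\mapsto(-x,-u)$, so the argument repeats. Either some excursion never ends or the speeds tend to infinity. In both cases the solution is unbounded. ∎

**Lemma 3.** *There are $L\ge1$ and $\delta>0$, independent of $\kappa$, such that for every $\chi$ some $0\le j<L$ satisfies $g^\top F^j\chi\le-\delta|\chi|$.*

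*Proof.* Let $|\chi|=1$. The sequence $g^\top F^j\chi$ has bounded partial sums, because $F$ is orthogonal and $I-F$ is invertible. If it were nonnegative, it would tend to zero. The pair $(g^\top,F)$ is observable, so $F^j\chi$ would tend to zero, which is impossible. Thus some term is negative, and compactness of the unit sphere gives $L$ and $\delta$. ∎

**Lemma 4.** *For (3), (6) with $\sigma\equiv1$, the origin is locally exponentially stable. For every $D$, the basin $\mathcal C$ contains $\mathcal K_D=\{|p|,|v|,|a|,|\zeta|\le D\}$ if $\kappa$ is small enough.*

*Proof.* An unsaturated firing gives $p^+=0$. If also $p=0$, then $a^+=-\nu$, and (4) gives $\Delta S\le-\nu^2/2$. In the linear closed loop, therefore, $\nu\to0$ and $a\to0$, and observability gives $q\to0$. So $A+BK$ is Schur stable.

Now set $\kappa=0$ in the equations. Then $d=v+a$ obeys $d^+=d+u=p^+-p$. By (8), the function $d^2/2+|p|$ decreases by at least $u^2/2$ at each step. Starting in $\mathcal K_D$, two consecutive steps with $|y|\le1/2$ must therefore occur within a time depending only on $D$.

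The closed-loop map is continuous in the state and in $\kappa$. For small $\kappa$, uniformly on $\mathcal K_D$, these two steps remain unsaturated and occur at states of size $O(1)$. At the second of them, $p=0$ and $S=O(1/\kappa)$.

As long as the inputs remain unsaturated, $p$ stays zero and $S$ does not increase. Hence $v=O(1)$, $\kappa^3|\zeta|=O(\kappa)$ and $a^+=-\nu=O(1)$. The next output is $y^+=\nu^+-\nu=O(\kappa)$, so the next input is unsaturated too. By induction, the solution follows the linear loop forever. ∎

### 4.2 Main result

**Theorem 1.** *Let Assumption 1 hold for the single-input plant (1).*

**C1)** *Some gain and cone trigger achieve (P1) if and only if $m\le2$. Some gain and cone trigger achieve (P2) if and only if $m\le1$. The same limits hold for untriggered feedback.*

**C2)** *Some gain and trigger achieve (P1) if and only if $m\le3$. Some gain and trigger achieve (P2) if and only if $m\le2$.*

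**C3)** *The limits in C2 persist when $\sigma$ may have memory and take any nonnegative value. Precisely, let $m\ge3$ and let $K$ be any gain. If $Ke=0$, the line $\mathbb Re$ consists of equilibria. If $Ke\ne0$, take $w=0$ when $m\ge4$, and take $w=\beta B\operatorname{sign}(Kx)$ with any $\beta\in(0,1]$ when $m=3$. Then there is an initial state from which the solution is unbounded for every sequence $\sigma_k\ge0$.*

*Proof.* Steps 1 and 2 prove necessity. Steps 3 to 5 prove sufficiency.

*Step 1: Arbitrary triggers.* The case $Ke=0$ is immediate. Otherwise put $Y=Kx/(Ke)$ and absorb the disturbance into the input. The total input has modulus at most 2 and is a nonnegative multiple of $\operatorname{sign}(Kx)$.

If $Ke>0$, apply Lemma 2(a). If $Ke<0$ and $m\ge4$, apply Lemma 2(b). If $Ke<0$ and $m=3$, take $\Gamma$ so large that $Y\ne0$ on $\mathcal G$, and apply Lemma 2(c). This proves C3 and the necessity in C2.

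*Step 2: Cone triggers.* Let $m\ge2$. If $Ke=0$ or $e^\top Me\ge0$, then $x\equiv e$ is a solution and (P1) fails. Otherwise, for large $\Gamma$,
$$u=\operatorname{sign}(Ke)\operatorname{sign}(\xi_1)\qquad\text{on }\mathcal G. \tag{15}$$
For $m=3$, Lemma 2(a) or (c), with $\beta=1$, shows that (P1) fails. Larger $m$ is covered by Step 1. It remains to exclude (P2) for $m=2$.

If $Ke>0$, start at a large positive multiple of $e$ with $w=0$. Then $\xi_1(t)=\xi_1(0)+\binom t2$, $\xi_2(t)=t$ and $|z(t)|\le|b_0|t$. This solution stays in $\mathcal G$ and diverges.

If $Ke<0$, fix $\beta\in(0,1]$ and scale the norm so that $1+6|b_0|<\sqrt{1+\beta}$. Start with $\xi_2=h$ large, $0\le\xi_1\le2h$ and $|z|\le h$. Apply $w=0$ for $t<h$, and then $w=-\beta B$ until the first time $\tau$ at which $\xi_1<0$.

For $t\le3h$ we have $|\xi_2|+|z|=O(h)$. By (15), $u=-1$ whenever $\xi_1\ge Ch$, for a constant $C$. This level is reached in $O(1)$ steps. At time $\lceil h\rceil$, therefore, $\xi_2=O(1)$ and $\xi_1=h^2/2+O(h)$.

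From then on, $\xi_2$ decreases by $1+\beta$ per step until $\xi_1$ falls below $Ch$. This takes $h/\sqrt{1+\beta}+O(1)$ steps, and $\xi_1$ becomes negative after $O(1)$ more. Hence $\tau\le3h$ and
$$h':=-\xi_2(\tau)=\sqrt{1+\beta}\,h+O(1),\qquad |\xi_1(\tau)|\le2h',\qquad |z(\tau)|\le(1+6|b_0|)h\le h'.$$
Repeating with reversed signs gives an unbounded solution. Since $\beta$ is arbitrary, (P2) fails.

*Step 3: The case $m\le1$.* This is the classical passivity argument (compare [8]). Choose coordinates with $A$ orthogonal and $|B|\le1$, and take $u=-\operatorname{sat}(y)$ with $y=B^\top Ax$. For $V=|x|^2/2$ and $|w|\le\lambda\le1$,
$$\Delta V\le-\tfrac12y\operatorname{sat}(y)+C\lambda(1+|x|).$$
The state is observable from $y$, which gives (P1). Observability also gives $\sum_{k<n_x}|y_k|\ge c|x_0|-C$ for some $c>0$. For small $\lambda$, $V$ therefore decreases by at least one over $n_x$ steps outside a compact set. This proves (P2).

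*Step 4: The case $m=2$.* Use (5), first with $w=0$. By (4) and (8), a firing decreases $S+|p|$ by at least $u^2/2$. At a skipped step $S$ is unchanged, and
$$|p^+|=s(p+\nu)\le|p|-|\nu|<|p|-1.$$
So the origin is stable, only finitely many steps are skipped, and $u,y\to0$. Observability gives (P1). The same argument applies to $\sigma\equiv1$, which completes C1.

For (P2), use $V=S+|p|/2$. Without disturbance,
$$\Delta V\le-\tfrac12|\nu|+2\sigma, \tag{16}$$
as the following three cases show.

- At a skipped step, (16) follows from the preceding display.
- At a firing with $|y|\ge1$, we have $\Delta S\le-s\nu+\frac12$ and $|p^+|\le|p|+s\nu-1$. Thus $\Delta V\le-s\nu/2$, and $s\nu\ge-1$.
- At a firing with $|y|<1$, we have $\Delta S\le\frac32$, $p^+=0$ and $|p|\ge|\nu|-1$.

A disturbance of size at most $\lambda\le1$ adds at most $C\lambda(1+|q|)$ to (16). On a window of $\ell\ge n_x$ steps, let $N$ be the number of firings and let $Q=\sum(1+|q_k|)$.

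By observability and invertibility, $\sum|q_k|\le C(\sum|\nu_k|+N+\lambda\ell)$. Since $|\nu|>1$ at skipped steps, $\ell\le\sum|\nu_k|+N$. Thus $Q\le C'(\sum|\nu_k|+N)$. For small $\lambda$ this yields
$$V_\ell-V_0\le-2cQ+3N, \tag{17}$$
where $c>0$ does not depend on $\ell$.

If $|q_0|\ge(3\ell+1)/(2c)$, the right side of (17) is at most $-1$. Suppose instead that $|q_0|$ is smaller and that $|p_0|$ is sufficiently large in terms of $\ell$. Then $y$ keeps its sign and $|y|\ge1$ on the window, so every firing moves $v$ by $\kappa$ in the same direction.

If $\lambda\ell\le1$, at most $N_0=1+(6/c+1)/\kappa$ firings can occur while $|v|\le3/c$. Hence $3N\le cQ+3N_0$, and $V_\ell-V_0\le-c\ell+3N_0$. Choose $\ell$ so that this is at most $-1$, and then choose $\lambda$.

The proper function $V$ now decreases by at least one over $\ell$ steps outside a compact set. Bounded sets have bounded $\ell$-step reachable sets, so (P2) follows.

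*Step 5: The case $m=3$.* Use the trigger defined at (7). Set
$$R_0=\frac{1+|g|^2}{2\delta},\qquad R=R_0+3|g|,\qquad D=\max(R,8),\qquad t_1=3L+1.$$
Choose $\kappa$ so that $\mathcal K_D\subset\mathcal C$, $\kappa^3R\le1/4$ and $\kappa t_1\le1/20$.

The set $\mathcal C$ is a forward invariant neighborhood of the origin on which the trigger always fires. It is therefore enough to show that every solution enters $\mathcal C$. Suppose that one does not.

*(i) The clause $a=v=0$ is used only initially.* It cannot hold forever, since then $u\equiv y\equiv0$ and the solution would follow the stable linear loop. Once $(a,v)\ne0$, this remains true. Indeed, coasting acts invertibly on $(a,v)$, and a firing under (7) has $v^+-\kappa a^+=v\ne0$. So eventually every firing obeys (7) and has $u=-s$.

*(ii) There are infinitely many firings.* During an infinite coast, $y\sim\kappa at^2/2$ if $a\ne0$, and $y=vt+O(1)$ if $a=0$. In either case $s$ is eventually constant and the first three conditions of (7) hold. Lemma 3, applied to $s\chi$, then produces a firing.

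*(iii) The variables $a$ and $\zeta$ become bounded.* A firing lowers $|a|$ by one when $|a|\ge1$, and it preserves $|a|<2$. It also gives
$$|\chi^+|^2\le|\chi|^2-2\delta|\chi|+|g|^2,$$
which is at most $|\chi|^2-1$ when $|\chi|\ge R_0$. Coasting preserves $a$ and $|\chi|$. So eventually $|a|<2$, $|\chi|\le R_0+|g|$ and $|\zeta|\le R$. From then on,
$$|\nu-v|\le\tfrac14,\qquad |p^+-p-v|\le3,\qquad |y-p-v|\le3,\qquad |v^+-v|\le2\kappa. \tag{18}$$

*(iv) Each crossing reduces the speed.* Call $k$ a *crossing* if $p_kp_{k+1}\le0$. Since $a$ is bounded, firings of both signs occur infinitely often, and so do crossings. At a late crossing, $|v|\le5$ would imply $|p|\le8$ and hence $x\in\mathcal K_D$. Thus $|v|>5$ at all late crossings.

Place one of them at time 0, with $v_0>5$ by symmetry. For $0\le t\le t_1$, (18) gives
$$|v_t-v_0|\le2\kappa t_1\le\tfrac1{10},\qquad 1\le p_{t+1}-p_t\le2v_0.$$
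Hence $p_0\le0\le p_1$, $0<p_{t_1}\le2v_0t_1$, and $y_t\ge1$ on $[1,t_1]$. By Lemma 3, each block of $L$ steps in this interval that starts with $a>-1$ contains a firing. Since $a_1<2$, it follows that $a_{t_1}=-\alpha$ with $1\le\alpha<2$.

Let $t_2>t_1$ be the next crossing, so that $p_{t_2}>0\ge p_{t_2+1}$. By (18), $v_{t_2}<3$, and therefore $v_{t_2}<-5$. No firing occurs on $[t_1,t_2)$, because it would require $y\le-1$ and would make $p^+\le0$.

With $r=t_2-t_1$, we thus have $2\kappa r\ge\kappa\alpha r=v_{t_1}-v_{t_2}\ge v_0$. Summing the increments of $p$ gives
$$-p_{t_1}\le p_{t_2}-p_{t_1}\le r\Big(\frac{v_{t_1}+v_{t_2}}2+\frac{\kappa\alpha}2-\alpha+\frac14\Big)\le\frac r2\,(v_{t_1}+v_{t_2}-1).$$
Consequently
$$|v_{t_2}|\le v_{t_1}-1+\frac{2p_{t_1}}r\le v_0-1+10\kappa t_1\le v_0-\frac12.$$
Iterating this inequality contradicts $|v|>5$ at all late crossings. Every solution therefore enters $\mathcal C$, which proves (P1). ∎

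### 4.3 Discussion on Theorem 1

**Why the limit is three.** Inequality (14) says that, at high speed, each half-cycle multiplies the crossing speed by at least $m-2-o(1)$, whichever impulses are withheld. For $m\ge4$ this is exponential growth. For $m=3$ the bound is neutral, so lower-order terms decide. Rule (7) concentrates the firings just after each crossing and reduces the speed by a fixed amount. A persistent disturbance acts throughout the half-cycle and restores a factor greater than one.

**Why a cone gains nothing.** A cone trigger must fire on the line of equilibria $\mathbb Re$, and hence on a conic neighborhood of it. A large excursion stays in that neighborhood for all but a bounded number of samples. At large amplitude the cone trigger thus behaves like untriggered feedback. Rules (5) and (7) avoid this because they compare $\nu$ or $a$ with a fixed level.

**Origin of the ingredients.** The function $S+|p|$ is of the Lur'e type used in [6]. Braking harder on the outward leg, as (5) does, is the principle of the twisting algorithm [13]. The condition $sa>-1$ resembles conditional integration in anti-windup design. Sign patterns like those in Step 3 of Lemma 2 are familiar from the oscillation theory of two-term differential equations [14].

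## 5 Application to spacecraft rendezvous

Consider the in-plane HCW equations
$$\ddot r_x-2n\dot r_y-3n^2r_x=0,\qquad \ddot r_y+2n\dot r_x=0,$$
with saturated impulses on $\dot r_y$ only, sampled with $nT\notin\pi\mathbb Z$. The sampled matrix has a Jordan block of size two at 1 and simple eigenvalues $e^{\pm inT}$. Its left eigenvectors are the forms $2nr_x+\dot r_y$ and $3nr_x+2\dot r_y\pm i\dot r_x$. All of them involve $\dot r_y$, so the plant is controllable.

Add $j\ge0$ accumulators for integral action on the along-track error:
$$\eta_1^+=\eta_1+r_y,\qquad \eta_i^+=\eta_i+\eta_{i-1}\quad(2\le i\le j).$$
The right eigenvector of the plant at 1 is a pure along-track offset, on which $r_y\ne0$. The eigenvector test then shows that controllability is preserved. Assumption 1 holds with $m=2+j$, and Theorem 1 gives the following.

**Corollary 1.** *For this along-track-only plant:*

1. *If $j=0$, no gain and cone trigger achieve (P2), whereas (5) does.*
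2. *If $j=1$, no gain and cone trigger achieve (P1), whereas the design (6)–(7) does for small $\kappa$. No gain and trigger achieve (P2).*
3. *If $j\ge2$, no gain and trigger achieve (P1).*

The destabilizing disturbances in items 1 and 2 are arbitrarily small along-track velocity increments at the sampling instants. The corollary does not cover the three-thruster plant simulated in [1], where radial thrust provides a second input to the drift.

## 6 Conclusions

For single-input plants satisfying Assumption 1, the freedom to withhold impulses lengthens the admissible integrator chain by exactly one, both with and without disturbances. A quadratic cone with arbitrary tie resolution does not realize this gain. Memory and scalar gain scheduling do not increase it.

Two cases remain open: several inputs sharing one trigger, and repeated oscillatory eigenvalues. In the second case, resonant growth can change the sign of $Kx$ during an excursion, so the proof of Lemma 2 does not apply.

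## References

[1] T. Del Carro, G. Portilla, A. Seuret, R. Vazquez. A switching strategy for event-trigger control of spacecraft rendezvous. arXiv:2510.27414, 2025.

[2] A. T. Fuller. In-the-large stability of relay and saturating control systems with linear controllers. *International Journal of Control*, 10, 1969.

[3] H. J. Sussmann, Y. Yang. On the stabilizability of multiple integrators by means of bounded feedback controls. *IEEE Conference on Decision and Control*, 1991.

[4] G. Shi, A. Saberi. On the input-to-state stability (ISS) of a double integrator with saturated linear control laws. *American Control Conference*, 59–61, 2002.

[5] X. Wang, A. Saberi, A. A. Stoorvogel, H. F. Grip. Further results on the disturbance response of a double integrator controlled by saturating linear static state feedback. *Automatica*, 48, 2012.

[6] F. Tyan, D. S. Bernstein. Global stabilization of systems containing a double integrator using a saturated linear controller. *International Journal of Robust and Nonlinear Control*, 9, 1999.

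[7] Y. Chitour. Stabilisation of the complex double integrator by means of a saturated linear feedback. arXiv:2104.06302, 2021.

[8] X. Bao, Z. Lin, E. D. Sontag. Finite gain stabilization of discrete-time linear systems subject to actuator saturation. *Automatica*, 36, 2000.

[9] A. R. Teel. Global stabilization and restricted tracking for multiple integrators with bounded controls. *Systems & Control Letters*, 18, 1992.

[10] Y. Yang, E. D. Sontag, H. J. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. *Systems & Control Letters*, 30, 1997.

[11] Y. Xie, Z. Lin. Event-triggered global stabilization of general linear systems with bounded controls. *Automatica*, 107, 2019.

[12] P. Ong, G. Bahati, A. D. Ames. Stability and safety through event-triggered intermittent control with application to spacecraft orbit stabilization. arXiv:2204.03110, 2022.

[13] A. Levant. Sliding order and sliding accuracy in sliding mode control. *International Journal of Control*, 58, 1993.

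[14] U. Elias. *Oscillation Theory of Two-Term Differential Equations*. Kluwer, 1997.
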